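# Mask, Indices and Codebook: Exact-Order Approximation and Estimation Rates for Sparse Quantized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned and quantized network is stored as a mask, one index per surviving weight, and a learned codebook. We determine, up to constant factors, how much approximation power each of the three provides. Consider ReLU networks of width $N$ and depth $L$ with $s$ nonzero parameters, drawn from $K\ge2$ learned values in $[-1,1]$ that have $b\le\infty$ binary places. Assume that no budget is redundant, that $N$, $L$ and $s/L$ exceed a constant, and that $bL$ exceeds a constant multiple of $\log s$. Take a Hölder, Sobolev or Besov ball of smoothness $\beta$ in fixed dimension $p$ that embeds compactly in $L^q$. The worst-case $L^q$ error on this ball has exact order $\mathcal C^{-\beta/p}$, where

$$\mathcal C=s\log\frac{2N^2L}{s}+s\log K+K\min\Big\{b,\;L\log\frac sL\Big\}.$$

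With one codebook per layer, the last factor $K$ becomes $\min\{KL,s\}$. In Gaussian regression with $n$ samples, the best worst-case squared Hellinger risk of such networks has order $n^{-2\beta/(2\beta+p)}+\mathcal C^{-2\beta/p}$. A variational posterior with a description-length prior attains it. No logarithmic factors are lost in these statements.

## 1 Introduction

Pruning and quantization are usually deployed together (Han et al., 2016). Bayesian methods learn both at once (Ullrich et al., 2017; van Baalen et al., 2020). The SQS method of Wang, Jiang, Lin and Song (2025) uses one variational objective to decide which weights survive and which $K$ values they share.

The basic design question is what accuracy remains possible at a given sparsity and codebook size. The theorem of Wang et al. bounds the risk by an estimation term, whose formula does not involve $K$, plus the approximation error of the sparse quantized class. For the second term they cite a result showing that it tends to zero when $K\ge6$. This leaves open how sparsity trades against bit-width, when learning the codebook helps, and what is gained by using one codebook per layer.

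We answer these questions for the classical smoothness classes. A single number governs the answer, which we call the *capacity* $\mathcal C$. It is the storage cost of the mask, indices and codebook, except that a codebook entry counts for at most $L\log(s/L)$ bits. The lower bound on the error is a counting argument. The main work is to show that a network can use a constant fraction of these bits while respecting all five budgets $(N,L,s,K,b)$.

Our contributions hold in fixed input dimension, under Conditions 1–3 below.

- **Approximation.** The worst-case error is of order $\mathcal C^{-\beta/p}$, for both global and layer-wise codebooks (Theorem 1). Two codebook values suffice. Dense full-precision networks are a special case, with rate $(N^2L^2\log N)^{-\beta/p}$ for every smoothness and with weights in $[-1,1]$.
- **VC dimension.** The VC dimension is of order $\mathcal C$ whenever $b\le L\log(s/L)$ or $s\ge L^{1+\delta}$ for a fixed $\delta>0$ (Theorem 2).
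- **Estimation.** We find the order of the minimax risk under a compression budget. One variational posterior attains it without using the value of the smoothness (Theorem 3).

## 2 Preliminaries

Throughout, $\log$ is base two. We write $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on $N,L,s,K,b$ or $n$.

**Sparse quantized networks.** Let $\sigma(z)=\max\{z,0\}$. A network $f_\theta:[0,1]^p\to\mathbb R$ is a composition of at most $L$ affine layers, with $\sigma$ applied between them and with hidden widths at most $N$. Its parameters are its weights and biases. Put $T=N^2L$.

The class $H=H(N,L,s,K,b)$ consists of the networks with at most $s$ nonzero parameters, all taken from a codebook of at most $K$ numbers in $[-1,1]\cap2^{-b}\mathbb Z$. The codebook may depend on the network, and $b=\infty$ allows all of $[-1,1]$. We treat two versions:

- A *global* codebook serves all layers. We put $V=K$.
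- With *layer-wise* codebooks, each layer has its own. We put $V=\min\{KL,s\}$.

Up to conventions, Wang et al. analyze the global class with $b=\infty$, and their experiments use layer-wise codebooks. We define

$$\mathcal C=\underbrace{s\log(2T/s)}_{\mathcal C_{\rm mask}}+\underbrace{s\log K}_{\mathcal C_{\rm index}}+\underbrace{V\min\{b,\,L\log(s/L)\}}_{\mathcal C_{\rm code}}.\tag{1}$$

**Smoothness classes.** Fix $\beta>0$ and $1\le r,q\le\infty$ with

$$\beta/p>1/r-1/q.\tag{2}$$

Let $\mathcal F$ be the unit ball of the Sobolev–Slobodeckij space $W^{\beta,r}([0,1]^p)$, or of a Besov space $B^\beta_{r,t}([0,1]^p)$ with $1\le t\le\infty$. The Hölder ball is the case $W^{\beta,\infty}$. We use four classical facts (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967; Triebel, 1983).

- **(F1)** The Sobolev ball has a $\delta$-net in $L^q$ with $2^{O(\delta^{-p/\beta})}$ elements.
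- **(F2)** For small $\varepsilon$, $\mathcal F$ contains $2^{\Omega(\varepsilon^{-p/\beta})}$ functions that are bounded by $1$ and pairwise more than $4\varepsilon$ apart in $L^1$.
- **(F3)** Every $f\in W^{\beta,r}$ has a polynomial $P$ of degree less than $\beta$ with $\|f-P\|_{W^{\beta,r}}\lesssim|f|_{W^{\beta,r}}$, where $|\cdot|$ is the top-order seminorm. For some $\gamma>0$, averaging $f\in\mathcal F$ over a grid of mesh $t$ changes it by $O(t^\gamma)$ in $L^q$. If $q=\infty$, the members of $\mathcal F$ are uniformly $\gamma$-Hölder.
- **(F4)** Fix $0<\kappa<\beta$. For every $\lambda\ge1$, each $f$ in the Besov ball can be written as $\lambda^{-1}f_-+\lambda f_+$ with $\|f_\pm\|_{W^{\beta\pm\kappa,r}}\lesssim1$.

**Variational learning.** We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i\le n$. The $X_i$ are uniform on $[0,1]^p$, the $\varepsilon_i$ are $\mathcal N(0,\sigma_\varepsilon^2)$ with known variance, and all are independent. Let $l_n(\theta)$ be the log-likelihood ratio of $f_0$ against $f_\theta$. The squared Hellinger distance for one observation is $d_H^2(\theta)=1-\int\sqrt{p_\theta p_0}$. Given a prior $\pi$, the negative evidence lower bound equals, up to a term independent of $Q$,

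$$\Omega(Q)=\mathbb E_Q\,l_n(\theta)+\mathrm{KL}(Q\,\|\,\pi).\tag{3}$$

## 3 Methodology

We describe a smooth function by a few lookup tables of optimal total size, and then store those tables inside a network.

### 3.1 Three ways to store a table

**Definition.** An *$A$-program* is a fixed sequence of at most $A$ operations on integers in $[0,s^A]$. Each operation is a constant, a sum, a truncated difference, a product, a quotient, a remainder, or a lookup in a fixed table.

A network can hold the tables of such a program in three places.

**In the mask.** Divide each column of a weight matrix into groups of $2^\ell$ positions, and keep one weight per group. The position of that weight records $\ell$ bits.

**In the indices.** Fill a small dense matrix with values from a grid of about $K$ points. Each entry records about $\log K$ bits.

**In the codebook.** Write data in the digits of the learned values. A layer with $s/L$ nonzero parameters can read about $\log(s/L)$ further bits of a selected value.

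### 3.2 Theoretical results

Let $C_0$ be a sufficiently large integer constant.

**Condition 1.** $N\le s\le T$ and $2\le K\le\min\{s,2^{b+1}\}$.

**Condition 2.** $\min\{N,\,L,\,s/L\}\ge C_0$.

**Condition 3.** $bL\ge C_0\log s$.

These conditions imply

$$s\le\mathcal C\le s^3,\qquad \log s\le L\log(s/L).\tag{4}$$

**Lemma 1.** Under Conditions 1–2, for $0<\varepsilon\le1$, the logarithm of the sup-norm $\varepsilon$-covering number of $H$ is

$$\lesssim\ \mathcal C_{\rm mask}+\mathcal C_{\rm index}+V\min\{b,\;L\log(s/L)+\log(1/\varepsilon)\}.$$

If $b<\infty$, then $\log|H|\lesssim\mathcal C_{\rm mask}+\mathcal C_{\rm index}+Vb$.

**Lemma 2.** For every $A$ and $p$ there are $c>0$ and $C_0$ such that the following holds under Conditions 1–3. Let $R,D,D'\le s^A$ be powers of two. Let $G:\{0,\dots,R\}^p\to\mathbb Z_{\ge0}$ be computed by an $A$-program whose tables have at most $c\,\mathcal C/\log s$ entries each, and put $g=(G-D')/D$. Then some $\theta\in H$ satisfies, for every $x\in[0,1]^p$,

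$$\min_{\|z-Rx\|_\infty<1}g(z)\ \le\ f_\theta(x)\ \le\max_{\|z-Rx\|_\infty<1}g(z).$$

**Lemma 3.** There is a constant $A=A(\mathcal F,q)$ such that the following holds for all large $s$ and all $s^{3/4}\le S\le s^3$. For every $f\in\mathcal F$ there are $R,D,D',G$ of the form in Lemma 2, with tables of at most $S$ entries, such that

$$\Big\|\max_{\|z-Rx\|_\infty<1}|g(z)-f(x)|\Big\|_{L^q(dx)}\lesssim(S\log s)^{-\beta/p}.$$

The three lemmas are proved in Appendices A, B and C.

**Theorem 1 (Approximation).** Assume (2). There is $C_0=C_0(\mathcal F,q)$ such that, under Conditions 1–3 and for either kind of codebook,

$$\sup_{f\in\mathcal F}\ \inf_{\theta\in H}\ \|f_\theta-f\|_{L^q}\ \asymp\ \mathcal C^{-\beta/p}.$$

*Sketch of Proof.* Lemma 1 and (F2) give the lower bound. Lemmas 2 and 3, with $S\asymp\mathcal C/\log s$, give the upper bound. Appendix D has the full proofs of this theorem and the next two. ∎

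**Theorem 2 (VC dimension).** Assume Conditions 1–3 with $C_0=C_0(p)$, and fix $\delta>0$. Then $\mathrm{VCdim}(H)\gtrsim\mathcal C$. If $b\le L\log(s/L)$ or $s\ge L^{1+\delta}$, then $\mathrm{VCdim}(H)\asymp\mathcal C$. When $s\ge L^{1+\delta}$ and $b=\infty$, this remains true if the codebook may contain arbitrary real numbers.

For the statistical result, define the description length of a network with dyadic parameters by

$$\Lambda(\theta)=\min\big\{\log|H'|+2\log(32N'L's'K'b'):\ \theta\in H'=H(N',L',s',K',b'),\ b'<\infty\big\}.$$

Let $\pi(\theta)\propto4^{-\Lambda(\theta)}$ on the dyadic networks in $H$. Let $\mathcal Q$ be any family of finitely supported distributions on these networks that contains the point masses. One example is the family used by SQS at inference time: a fixed mask, a fixed codebook, and independent random indices.

**Theorem 3 (Estimation).** Take $q=2$ and make the assumptions of Theorem 1. Let $\widehat Q$ minimize (3) over $\mathcal Q$ to within $1$. Then, for all $n\ge1$,

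$$\sup_{f_0\in\mathcal F}\mathbb E\int d_H^2(\theta)\,\widehat Q(d\theta)\ \asymp\ n^{-2\beta/(2\beta+p)}+\mathcal C^{-2\beta/p}.$$

The lower bound holds for every data-dependent distribution on $H$.

**Remark.** Apart from $K\ge2$, Condition 1 only removes budget that cannot be used, up to constant factors. The requirement $K\ge2$ is necessary: if each layer has one value, every network is monotone. Condition 3 is necessary for $q=\infty$, up to its constant. Indeed $f_\theta(0)\in2^{-bL}\mathbb Z$, so the worst-case uniform error is $\gtrsim2^{-bL}$.

## 4 Related Work

**Full-precision approximation.** Yarotsky (2018) found the rate $s^{-2\beta/p}$ for deep narrow networks and $\beta\le1$. Yarotsky and Zhevnerchuk (2020) and Lu et al. (2021) treated higher smoothness up to logarithms. Shen, Yang and Zhang (2022a) obtained $(N^2L^2\log N)^{-\beta/p}$ for $\beta\le1$. For Sobolev and Besov balls, Siegel (2023) settled fixed width, and Yang (2025) obtained $(NL)^{-2\beta/p}$, which is optimal up to logarithms. The dense case of Theorem 1 supplies the remaining logarithm, with bounded weights.

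**Low-bit quantization.** Bölcskei et al. (2019) and Petersen and Voigtlaender (2018) obtain optimal exponents for sparse networks with logarithmic precision. Ding et al. (2019) and Beknazaryan (2022) use a constant number of values and lose logarithmic factors. Ding et al. also ask for a tight lower bound.

The closest result is that of Ou, Schenkel and Bölcskei (2024). They give tight bounds in width, depth and precision for dense networks on a fixed grid and Lipschitz functions of one variable. Ou and Bölcskei (2024) give related covering numbers and a regression rate without logarithms. We add sparsity, learned codebooks, and arbitrary dimension and smoothness.

**Shared parameters.** Shen, Yang and Zhang (2022b) show that few target-dependent parameters suffice inside a large fixed network. Zhang (2026) proves sharp rates when the parameters are a fixed affine function of a latent vector. Looped networks are studied in arXiv:2612.29078. In our class the sharing pattern is also learned, and every nonzero parameter must come from the codebook.

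**Bayesian sparse networks.** Bai, Song and Cheng (2020) and Chérief-Abdellatif (2020) prove variational rates up to logarithms, and Wang et al. (2025) adapt their argument. Theorem 3 combines Theorem 1 with the description-length argument of Barron and Cover (1991) and Zhang (2006).

**Techniques.** Storing a table in the wiring of a circuit goes back to Lupanov (1958). Bit extraction is due to Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019), and digit encodings with gaps to Siegelmann and Sontag (1995). We use a dictionary of local shapes as in Yarotsky (2017), and medians of shifted copies as in Lu et al. (2021) and Siegel (2023). Our partition is a bounded-depth variant of that of Birman and Solomjak (1967).

## 5 Analysis of Compression Regimes

Table 1 evaluates (1) in several settings. Conditions 1–3 are assumed, and the codebook is global unless stated otherwise.

| Setting | Budget | Order of $\mathcal C$ |
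|---|---|---|
| Dense, full precision | $s=K=T$, $b=\infty$ | $N^2L^2\log N$ |
| Pruning only | $K=s$, $b=\infty$ | $sL\log(s/L)$ |
| Dense, $b$-bit grid | $s=T$, $K=\min\{T,2^{b+1}\}$ | $T\min\{b,L\log N\}$ |
| Pruned, two values | $K=2$ | $s\log(2T/s)$ |
| Pruned, best $N$ and $L$ | $b=\infty$ | $s\log s+Ks$ |
| Layer-wise, best $N$ and $L$ | $K=2$, $b=\infty$ | $s^2$ |

*Table 1. In each setting the approximation error has order $\mathcal C^{-\beta/p}$.*

**Sparsity can make quantization free.** At bounded depth, $s$ full-precision parameters have capacity of order $s\log s$. Two shared values match this when $T\ge s^{1+\delta}$. A dense network with $s$ parameters matches it only with indices of $\Omega(\log s)$ bits.

**Learned versus fixed codebooks.** If the codebook is fixed before the target is seen, the count in Lemma 1 loses its last term. Our mask and index constructions use fixed codebooks. Learning therefore improves the order of the error exactly when $\mathcal C_{\rm code}\gg\mathcal C_{\rm mask}+\mathcal C_{\rm index}$. In that regime, the capacity of a global codebook grows in proportion to $K$, whereas a fixed codebook contributes only $s\log K$.

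**Counting the mask.** The compression ratio of Wang et al. charges $s\log K+32K$ bits and, as they note, omits the mask. Theorem 1 shows that mask bits are as useful as index bits. Two budgets with the same $s,K,b$ can have errors whose ratio is unbounded.

## 6 Conclusion

Under Conditions 1–3, the capacity (1) determines the approximation error and the minimax regression risk of sparse quantized ReLU networks on classical smoothness classes. Bits in the mask, the indices and the codebook are interchangeable up to constants. The exception is codebook precision beyond $L\log(s/L)$ bits, which does not improve the rate.

### Limitations

The constants depend on the dimension and smoothness and are not optimized. The networks are explicit constructions, and we do not show that gradient training finds them. Theorem 3 uses a different prior from SQS and assumes near-global optimization of the exact objective. Outside the regimes of Theorem 2, we do not determine the VC dimension to within a constant.

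## A Proof of Lemma 1

Call a choice of depth, mask and indices a *pattern*. We may assume $N\ge p$, so there are at most $2T$ parameter positions. The number of patterns is therefore at most

$$L\,(2eT/s)^sK^s=2^{O(\mathcal C_{\rm mask}+\mathcal C_{\rm index})}.\tag{5}$$

A pattern uses at most $V$ codebook entries. If $b<\infty$, each entry has at most $2^{b+2}$ possible values. This bounds $|H|$.

Now take two networks with the same pattern whose codebooks differ entrywise by at most $\delta$. Let layer $j$ have $s_j$ nonzero positions, and put $a_j=\prod_{i\le j}(1+s_i)$. The outputs of layer $j$ are bounded by $a_j$. Their maximal difference $\Delta_j$ satisfies

$$\Delta_j\le s_j\Delta_{j-1}+\delta s_ja_{j-1},$$

so $\Delta_j\le j\delta a_j$. By the AM–GM inequality, the two functions differ by at most $L\delta(1+s/L)^L$. Rounding each codebook entry to $O(L\log(s/L)+\log(1/\varepsilon))$ bits thus gives an $\varepsilon$-cover. ∎

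## B Proof of Lemma 2

Put

$$d=s/L,\qquad m=\lfloor\tfrac18\log d\rfloor,\qquad M=2^m,\qquad k=\lceil(\log s)/m\rceil.$$

Since $d\le N^2$ and $\log s=\log L+\log d$,

$$M\le d^{1/8}\le N^{1/4},\qquad k=O(\log L).\tag{6}$$

In this appendix, $o(\cdot)$ refers to $C_0\to\infty$, uniformly over budgets satisfying Conditions 1–3. The constants $A$, $p$ and $\eta$ (introduced below) are held fixed.

We allow the weight $-1$ until the last step. All biases are $0$ or $1$. All stored quantities are nonnegative, so one weight equal to $1$ carries a quantity through a layer. A neuron with an outgoing negative weight is called a *control neuron*.

### B.1 Arithmetic

A *round* is a subnetwork with parameters in $\{0,\pm1\}$, depth $O(k^2)$, and $O(M^2\log N)$ nonzero parameters per layer. By (6), a sequence of $O(k)$ rounds has width $o(N)$, depth $o(L)$ and $o(s)$ nonzero parameters.

**Lemma 4.** One round can perform $O(\log N)$ arithmetic operations in parallel on nonnegative integers of size $s^{O(1)}$. It can also multiply nonnegative reals by fixed integers of this size. Its quotient $\lfloor u/v\rfloor$ is correct for real $u\ge0$ of this size, provided $u\bmod v\le v-1$.

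*Proof.* Sums and truncated differences take one neuron. To multiply by an integer $j\le M$, make $j$ copies and add them. By Horner's rule, multiplication by a fixed integer of size $s^{O(1)}$ takes $O(k)$ layers with $O(M)$ parameters each. Applying this to the constant neuron $\sigma(1)$ gives constants.

We use the identities

$$\mathbf 1[u\ge v]=\sigma(u-v+1)-\sigma(u-v)\quad\text{for }u\notin(v-1,v),$$

$$ey=\sigma\big(y-\Theta(1-e)\big)\quad\text{for }e\in\{0,1\},\ 0\le y\le\Theta.$$

Given $u$, $v\ge1$ and $y$, perform long division in base $M$. Start with $z=0$. For $j$ decreasing from a sufficiently large $O(k)$ to $0$, compute $e_i=\mathbf 1[u\ge iM^jv]$ for $1\le i<M$, and update

$$u\leftarrow u-\sum_ie_iM^jv,\qquad z\leftarrow z+\sum_ie_iM^jy.$$

Each pass takes $O(k)$ layers with $O(M^2)$ parameters each. The outputs are $u\bmod v$ and $\lfloor u/v\rfloor y$. Taking $v=1$ gives a product, and taking $y=1$ gives a quotient.

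Every threshold is a multiple of $v$, and $u\bmod v$ never changes. Hence all comparisons are also valid in the stated real case. ∎

### B.2 Selection

**Lemma 5.** Let $w\le N/8$ and $W_1,\dots,W_\tau\in[0,1]^{w\times w}$. Assign each row $j$ a class $\chi(j)\in\{1,\dots,w\}$. There is a subnetwork that maps an integer address $(t,i,\kappa)$ to the vector

$$y_j=W_t(j,i)\,\mathbf 1[\chi(j)=\kappa],\qquad j=1,\dots,w.$$

It uses $O(1)$ rounds and $3\tau+O(1)$ further layers. Those layers have width $3w+O(\log N)$ and contain $O(w\tau+w\log N)+\sum_t\|W_t\|_0$ nonzero parameters. Each $W_t$ occupies its own layer, in which all other nonzero parameters equal $1$.

*Proof.* Use Lemma 4 to compute the bits of $i$ and $\kappa$ and their complements. For fixed $j$, the Hamming distance $\mathrm{ham}(i,j)$ is a sum of $O(\log w)$ of these neurons. Thus $e_j=\sigma(1-\mathrm{ham}(i,j))$ is the indicator vector of $i$.

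Start with $y=0$. Carry $e$, $y$, $t$, the bits of $\kappa$ and their complements, and a counter $t'$. For $t'=1,\dots,\tau$, use three layers to compute

$$z^\pm=\sigma(\pm(t-t')),\qquad e'=\sigma(e-z^+-z^-),\qquad y\leftarrow y+W_{t'}e'.$$

Only $t'=t$ contributes. Finally replace $y_j$ by $\sigma\big(y_j-\mathrm{ham}(\kappa,\chi(j))\big)$, which removes the other classes because $y_j\le1$. Each layer of the loop has $O(1)$ control neurons. ∎

### B.3 Table lookup

**Lemma 6.** Fix $0<\eta<1$. There is $c(\eta)>0$ such that, for large $C_0$, every table of at most $c(\eta)\mathcal C/\log s$ entries in $\{0,\dots,s-1\}$ is computed by a subnetwork with

$$\text{width}\le\tfrac38N+o(N),\qquad\text{depth }O(\eta L)+o(L),\qquad O(\eta s)+o(s)\text{ nonzero parameters}.$$

The two $O$-constants are absolute. There are $O(M^2\log N)$ control neurons in each of $O(k^3)$ layers, and $O(M^2)$ in every other layer.

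Call the parameters other than $0,\pm1$ *data values*. They lie in $[0,1]\cap2^{-b}\mathbb Z$. One of the following holds, and which one does not depend on the table.

1. There are no data values.
2. $K\ge8$, and the data values lie in a fixed set of fewer than $K/2$ numbers.
3. The codebook is global, $K\ge3/\eta$, and there are at most $\eta K$ data values.
4. The codebooks are layer-wise. Each layer has at most $K-1$ data values, and a layer with data values has no negative weight.

*Proof.* A *bank* stores $P$ chunks of $a$ bits and returns the chunk at a given address. In every case below, $m\le a=O(\log s)$.

Cut each table entry into $h=\lceil(\log s)/a\rceil\le k$ chunks, and put the $j$-th chunks of all entries in bank $j$. Run the banks one after another and concatenate their outputs. Splitting addresses and concatenating take $O(k)$ rounds in total. Since $ah=O(\log s)$, it suffices to show that the banks together hold $Pah\gtrsim_\eta\mathcal C$ bits.

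Each bank is one instance of Lemma 5 followed by a decoder. We always have $w\le s^{2/3}$, so the overhead $O(hw\log N)$ is $o(s)$.

If $\mathcal C_{\rm mask}\ge\eta\mathcal C/8$, we use the mask. Otherwise we use the larger of $\mathcal C_{\rm index}$ and $\mathcal C_{\rm code}$. That term is then at least $\mathcal C/3$, and it is at least $3s/\eta$ because $\mathcal C_{\rm mask}\ge s$.

**Storage in the mask.** Let $w$ be the largest power of two not exceeding $\min\{N,s^{2/3}\}/8$. Then $w\ge\sqrt d/16$. Put

$$\ell=\max\big\{1,\lfloor\log\min\{w,w^2/d\}\rfloor\big\},\qquad\tau=\Big\lfloor\frac{\eta s}{h\max\{w,d\}}\Big\rfloor.$$

Then $w^2/2^\ell\asymp\max\{w,d\}$ and $h\tau\le\eta L$. Also $\tau\ge1$, because $s/\max\{w,d\}\ge L^{1/3}$ while $h=O(\log L)$.

We claim that $\ell\gtrsim\log(2T/s)$. Note that $T/s=N^2/d\le s^2$.

- If $N\le s^{2/3}$, then $2^\ell\gtrsim\min\{N,N^2/d\}\ge(T/s)^{1/2}$.
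- Otherwise $2^\ell\gtrsim s^{1/3}\ge(T/s)^{1/6}$.

Since $\ell\ge1$, the claim follows.

Divide each column into groups of $2^\ell$ positions, and place a single $1$ in each group. A chunk consists of $\nu=\lceil m/\ell\rceil$ consecutive groups, so $a=\nu\ell=O(\log N)$. A chunk fits in a column: either $w/2^\ell\ge m\ge\nu$, or $2^\ell>w/m\ge M$ and $\nu=1$. Complete chunks therefore cover at least half of each column.

Let $\chi$ record the chunk to which a row belongs. After selection, each bit of the chunk is the sum of a fixed set of coordinates of $y$. These sums use $O(w\ell)$ weights, and $O(1)$ rounds assemble the bits into an integer.

Altogether there are $h\tau w^2/2^\ell\asymp\eta s$ stored ones, and $h\tau w\le\eta s$. The banks hold $\gtrsim\eta s\ell\gtrsim\eta\,\mathcal C_{\rm mask}$ bits.

**Storage in the indices.** Here $K\ge8$. Put

$$w=\lfloor\sqrt d/8\rfloor,\qquad\tau=\lfloor\eta L/h\rfloor,\tag{7}$$

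so that $h\tau w^2\asymp\eta s$. Let $\ell=\lfloor\log(K/2)\rfloor$, which is at most $b$. Take all matrix entries from $2^{-\ell}\{0,\dots,2^\ell-1\}$.

A chunk consists of $\nu=\lceil m/\ell\rceil\le w$ consecutive entries of a column, so $a=\nu\ell$. After selection, the $j$-th entry of the chunk is a fixed sum of coordinates of $y$. Multiply it by $2^{\ell j}$ and add over $1\le j\le\nu=O(\log N)$. The banks hold $\gtrsim\eta s\ell\gtrsim\eta\,\mathcal C_{\rm index}$ bits.

**Storage in the codebook.** Here $Vb\ge s\log K$. We use the inequality $K/\log K\le x/\log x$, valid for $2\le K\le x$ and $x\ge4$.

- For a global codebook, it gives $b\ge\log s$. Also $Ks\ge\mathcal C_{\rm code}\ge3s/\eta$, so $K\ge3/\eta$.
- For layer-wise codebooks with $K\le d$, it gives $b\ge\log d$. If $K>d$, then $V=s$ and $b\ge\log K>\log d$.

In all cases $b\ge8m$. Put

$$J=\min\{\lfloor b/(m+1)\rfloor,\lfloor\eta L\rfloor\},\qquad\nu=\min\{J,k\},\qquad a=\nu m.$$

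Then $Jm\gtrsim\eta\min\{b,L\log d\}$ and $hJ\le\max\{J,2k\}$. In the global case $a\ge\frac38\log s$, so $h\le3$.

Each data value stores $J$ digits $\delta_j\in\{0,\dots,M-1\}$, in the form

$$\mu=\sum_{j=1}^J2\delta_j(2M)^{-j}\in[0,1)\cap2^{-b}\mathbb Z.$$

A chunk consists of $\nu$ consecutive digits. Take $w$ and $\tau$ from (7).

- In the global case, fill the first $\min\{\lfloor\eta K/h\rfloor,\tau w^2\}$ matrix positions of each bank.
- In the layer-wise case, fill the first $\min\{K-1,w^2\}$ positions of each matrix.

Either way there are $\gtrsim\eta V$ values in total, so the banks hold $\gtrsim\eta^2\mathcal C_{\rm code}$ bits. With $\chi(j)=j$, the sum $\sum_jy_j$ is the selected value $\mu$.

It remains to read the digits in a requested interval $I$ of length $\nu$. Put $x_0=\mu$. For $j=1,\dots,J$, compute

$$u=2Mx_{j-1},\qquad\delta_j=\sum_{i=1}^{M-1}\big[\sigma(u-2i+1)-\sigma(u-2i)\big],\qquad x_j=u-2\delta_j.$$

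This is correct because $u\in[2\delta_j,2\delta_j+1)$. At the same time, starting from $z=0$, update

$$z\leftarrow z+\sigma\big((M-1)z+\delta_j-\Theta\,\mathrm{dist}(j,I)\big),\qquad\Theta=M^{\nu+1}.$$

For $j\in I$ the update is $z\leftarrow Mz+\delta_j$. For $j\notin I$ it leaves $z$ unchanged, because $z<M^\nu$.

Compute $\Theta$, $\Theta\min I$ and $\Theta\max I$ once, and maintain $\Theta j$ by addition. Then $\Theta\,\mathrm{dist}(j,I)$ is a sum of two neurons. Each digit costs $O(1)$ layers with $O(M^2)$ parameters. All decoders together have depth $O(\eta L)+o(L)$ and $O(M^2L)+o(s)=o(s)$ parameters. ∎

### B.4 Assembling the network

**Running the program.** Split each table into $A+1$ tables of base-$s$ digits. By Lemmas 4 and 6, the program can be run one operation at a time. Carrying its $O(1)$ variables costs $O(L)=o(s)$ parameters.

**Reading a real input.** Let $v=2p+1$. For each shift $i\in\{0,\dots,v-1\}$, divide $vRx_j+i$ by $v$ in every coordinate $j$, and run the program on the quotients. The $v$ runs take place one after another on separate neurons, while $x$ and the earlier results are carried.

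In each coordinate, the requirement $u\bmod v\le v-1$ fails for at most one shift. At least $p+1$ runs therefore return $G(z)$ for some $z\in\{0,\dots,R\}^p$ with $\|z-Rx\|_\infty<1$. The median of all $v$ results lies between two such values. It is computed by a sorting network of constant size, using

$$\min\{u,u'\}=u-\sigma(u-u'),\qquad\max\{u,u'\}=u'+\sigma(u-u').$$

**Scaling the output.** Put $m'=\min\{b,m\}$. After multiplying the median, $D'$ and $D$ by a common power of two, we may assume that $D$ is a power of $2^{m'}$. For $u\ge0$,

$$2^{-m'}u=u-\sigma(u-2^{-m'}u).$$

Dividing the median and $D'$ by $D$ thus takes $O(k+(\log s)/b)$ layers of constant size. This is $o(L)$ by Condition 3. The output layer subtracts the two results.

**Removing the weight $-1$.** Insert two layers before each layer. The first makes $2^{m'}$ copies of each control neuron, and the second adds the copies. Both also carry all original neurons. Each weight $-1$ can now be replaced by the weight $-2^{-m'}$ on the amplified neuron, without changing the function.

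This triples the depth and adds $O(M^3\log N)=o(N)$ to the width. It multiplies the number of nonzero parameters by at most a constant, and adds $O(M^3L+k^3M^3\log N)=o(s)$ more.

**Checking the budget.** There are at most $vA(A+1)$ uses of Lemma 6. Choose $\eta$ small in terms of $A$ and $p$, then choose $C_0$ large. The width, depth and number of nonzero parameters are then at most $N$, $L$ and $s$.

The nonzero parameters are $1$, $-2^{-m'}$ and the data values. In case 1 of Lemma 6 there are two values. In cases 2 and 3 there are at most $2+K/2\le K$. In case 4 each layer has at most $K$. The network therefore belongs to $H$. ∎

## C Proof of Lemma 3

First let $\mathcal F$ be a Sobolev ball. Increasing $q$ to $r$ if necessary, we assume $q\ge r$.

**Step 1: a partition tree of bounded depth.** Divide $[0,1]^p$ into $n_0$ equal dyadic cubes, where $n_0$ is a sufficiently small constant multiple of $S$. If $r=\infty$, these cubes are the leaves.

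If $r<\infty$, put

$$\mu(\Delta)=|f|^r_{W^{\beta,r}(\Delta)},\qquad\alpha=r(\beta/p-1/r+1/q)>0.$$

The function $\mu$ is superadditive and has total at most $1$. Repeat the following $\lceil1/\alpha\rceil$ times: split each current cube $\Delta$ into $2^{pj}$ equal cubes, where $j\ge0$ is minimal with $2^{pj}\ge n_0\mu(\Delta)$.

Each repetition increases the number of cubes by at most $2^pn_0$. The tree therefore has $O(n_0)\le S$ nodes, and all side lengths are at least $s^{-O(1)}$.

Every ancestor of a leaf $\Delta$ was split into at least $\max\{1,n_0\mu(\Delta)\}$ parts. Hence $n_0|\Delta|\le\max\{1,n_0\mu(\Delta)\}^{-1/\alpha}$, which gives

$$|\Delta|^\alpha\mu(\Delta)\le n_0^{-1-\alpha}.$$

Let $f_\Delta$ be the restriction of $f$ to $\Delta$, rescaled to the unit cube. Its seminorm is $|\Delta|^{\beta/p-1/r}\mu(\Delta)^{1/r}$, which is at most

$$\lambda_\Delta=|\Delta|^{-1/q}\,n_0^{-\beta/p-1/q}.$$

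The same bound holds when $r=q=\infty$.

**Step 2: a shared dictionary.** By (F3), $f_\Delta=P_\Delta+C\lambda_\Delta\phi_\Delta$ for a polynomial $P_\Delta$ of degree less than $\beta$ and some $\phi_\Delta\in\mathcal F$.

By (F1), there is $\delta\asymp(\log s)^{-\beta/p}$ such that $\mathcal F$ has a $\delta$-net in $L^q$ consisting of at most $\sqrt s$ of its members. By (F3), each member of the net is within $\delta$ of its averages over a common dyadic grid with $(\log s)^{O(1)}$ cells. These step functions form the dictionary. Listing all their values takes $\sqrt s\,(\log s)^{O(1)}\le S$ table entries.

On each leaf, replace $\phi_\Delta$ by a dictionary element within $2\delta$ of it. Call the resulting function $g_0$. Then

$$\|f-g_0\|_{L^q(\Delta)}\lesssim\delta\,n_0^{-\beta/p-1/q}.$$

Combining the $O(n_0)$ leaves gives

$$\|f-g_0\|_{L^q}\lesssim\delta\,n_0^{-\beta/p}\asymp(S\log s)^{-\beta/p}.\tag{8}$$

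The numbers $C\lambda_\Delta$ and the dictionary values have size $s^{O(1)}$. So do the coefficients of $P_\Delta$, since $\|P_\Delta\|_{L^1}\lesssim|\Delta|^{-1}+\lambda_\Delta$. Rounding all of them to $O(\log s)$ binary places preserves (8).

**Step 3: the program.** Let $R$ be a power of two comparable to a large fixed power of $s$. Treat cubes as half-open, and replace any input coordinate $z_j=R$ by $R-1$.

Each node stores its corner, side length, splitting factor and the address of its first child. Each leaf also stores $P_\Delta$, $C\lambda_\Delta$ and its dictionary index. Given $z$, the program descends the tree, reads the leaf record and one dictionary value, and evaluates $g(z)=g_0(z/R)$.

This takes $O(1)$ operations on dyadic numbers with $O(\log s)$ bits. Clear denominators with a power of two $D$, represent signed integers as differences, and add a large power of two $D'$ at the end. The result is an $A$-program, with $A$ depending only on $\mathcal F$ and $q$.

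**Step 4: the input grid.** Every relevant evaluation point is within $2/R$ of $x$.

If $q=\infty$, Hölder continuity of $f$ adds $O(R^{-\gamma})$ to (8).

If $q<\infty$, then $g_0$ is bounded by $s^{O(1)}$ and is $s^{O(1)}$-Lipschitz on each cell of a grid with $s^{O(1)}$ cells. These exponents do not depend on $R$. The points within $2/R$ of a cell boundary have measure at most $s^{O(1)}/R$. The additional error is therefore at most $s^{O(1)}R^{-1/q}$.

In both cases the additional error is negligible once the exponent of $R$ is large enough.

**Besov balls.** Choose $\kappa>0$ so small that $\beta-\kappa$ is positive and satisfies (2). Apply (F4) with a power of two $\lambda\asymp(S\log s)^{\kappa/p}$. Build programs for $f_-$ and $f_+$ with a common $R$, and combine their outputs. The error is

$$\lesssim\lambda^{-1}(S\log s)^{-(\beta-\kappa)/p}+\lambda(S\log s)^{-(\beta+\kappa)/p}\asymp(S\log s)^{-\beta/p}.\qquad∎$$

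## D Proofs of the Theorems

### D.1 Proof of Theorem 1

**Upper bound.** Take $A$ from Lemma 3, and then $c$ from Lemma 2, with $c\le1$. For large $C_0$, the number $S=\lfloor c\,\mathcal C/\log s\rfloor$ lies in $[s^{3/4},s^3]$ by (4). The two lemmas give an error $\lesssim(S\log s)^{-\beta/p}\asymp\mathcal C^{-\beta/p}$.

**Lower bound.** Put $\varepsilon=\kappa\,\mathcal C^{-\beta/p}$ for a small constant $\kappa$. By Lemma 1 and (4), $H$ has a sup-norm $\varepsilon$-cover whose logarithmic size is $O((1+\log(1/\kappa))\mathcal C)$. The family in (F2) has logarithmic size $\Omega(\kappa^{-p/\beta}\mathcal C)$, which is larger when $\kappa$ is small.

No two members of that family can be within $2\varepsilon$ of the same centre in $L^1$. Hence some member has $L^1$ distance at least $\varepsilon$ from $H$, and the $L^q$ distance is no smaller.

Clipping to $[-1,1]$ does not increase covering numbers. The lower bound therefore also holds for clipped networks, with a target bounded by $1$. ∎

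### D.2 Proof of Theorem 2

**Lower bound.** Let $R$ be a power of two comparable to a small constant multiple of $\mathcal C$. Given labels $y_0,\dots,y_R\in\{0,1\}$, pack them $\lfloor\log s\rfloor$ to a table entry. With a second table listing powers of two, a program of constant length computes $G(z)=2y_{z_1}$. Lemma 2 with $D=D'=1$ gives a network satisfying $f_\theta(j/R,0,\dots,0)=2y_j-1$ for all $j$.

**Upper bound.** If $b\le L\log(s/L)$, use $\mathrm{VCdim}(H)\le\log|H|$ and Lemma 1.

Otherwise we follow Bartlett et al. (2019). Their Lemma 17 states that $u\ge V$ polynomials of degree at most $L$ in $V$ real variables realize at most $2(2euL/V)^V$ positivity patterns.

Fix a pattern in the sense of Appendix A, and fix $n$ inputs. Once the activations of the earlier layers are fixed, a layer has at most $ns$ nonzero preactivations. Each is a polynomial of degree at most $L$ in the codebook entries. The pattern therefore realizes at most $[2(2ensL)^V]^L$ labelings, even if the entries are unbounded.

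If the $n$ inputs are shattered, (5) gives

$$n\lesssim\mathcal C_{\rm mask}+\mathcal C_{\rm index}+VL\log(ns).$$

This forces $n\le s^{O(1)}$, so the last term is $O(VL\log s)$. When $s\ge L^{1+\delta}$ we have $\log s\lesssim\log(s/L)$, and hence $n\lesssim\mathcal C$. ∎

### D.3 Proof of Theorem 3

**Lower bound.** If $|f_0|\le1$, then

$$d_H^2(\theta)=\mathbb E_X\Big[1-e^{-(f_\theta-f_0)^2/(8\sigma_\varepsilon^2)}\Big]\gtrsim\|\mathrm{clip}(f_\theta)-f_0\|_{L^2}^2.$$

Section D.1 gives the lower bound $\mathcal C^{-2\beta/p}$. The standard Fano argument on bounded sums of bump functions gives the lower bound $n^{-2\beta/(2\beta+p)}$ for every estimator, randomized or not (Tsybakov, 2009, Chapter 2).

**An oracle inequality.** The definition of $\Lambda$ gives

$$\sum_\theta2^{-\Lambda(\theta)}\le\Big(\sum_{j\ge1}(2j)^{-2}\Big)^5\le1.$$

Also $\mathbb E\,e^{-l_n(\theta)/2}=(1-d_H^2(\theta))^n\le e^{-nd_H^2(\theta)}$. Therefore

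$$\Xi=\sum_\theta2^{-\Lambda(\theta)}e^{nd_H^2(\theta)-l_n(\theta)/2}$$

has expectation at most $1$, and $\mathbb E\ln\Xi\le0$.

Dropping the normalizing constant of $\pi$, we have $\Omega(Q)=\mathbb E_Q[l_n+\Lambda\ln4]-\mathrm{Ent}(Q)$. For every $Q$, Jensen's inequality gives

$$\mathbb E_Q\big[nd_H^2-l_n/2-\Lambda\ln2\big]+\mathrm{Ent}(Q)\le\ln\Xi.$$

Since $\mathrm{Ent}(Q)\ge0$, it follows that $n\,\mathbb E_Qd_H^2\le\Omega(Q)/2+\ln\Xi$. Compare $\widehat Q$ with the point mass at any dyadic $\theta\in H$ and take expectations:

$$\mathbb E\int d_H^2\,d\widehat Q\ \le\ \frac{\|f_\theta-f_0\|_{L^2}^2}{4\sigma_\varepsilon^2}+\frac{\Lambda(\theta)+1}{n}.\tag{9}$$

**Smaller budgets.** Decrease one of $N,L,s,K$ by one, and repeat for as long as Conditions 1–3 can be preserved. Each step changes the capacity by a bounded factor.

When the process stops, $K=2$. We cannot have $s=N$, since $N$ could then be decreased. As $s$ cannot be decreased, it follows that $s=C_0L$. As $L$ cannot be decreased, either $L=C_0$ or $b(L-1)<C_0\log(C_0L)$. Thus $L$, $s$ and the final capacity are bounded by constants.

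Consequently, for every $t\in[1,\mathcal C]$ there is a smaller budget $(N',L',s',K',b)$ that satisfies the conditions and has capacity $\asymp t$. Replace $b$ by

$$b'=\min\{b,\lceil L'\log(s'/L')\rceil\}.$$

This leaves the capacity unchanged, and by (4) it preserves the conditions. Lemma 1 shows that every member of the resulting class has $\Lambda(\theta)\lesssim t$. Theorem 1 shows that one of them has $\|f_\theta-f_0\|_{L^2}\lesssim t^{-\beta/p}$.

By (9), the risk is $\lesssim t^{-2\beta/p}+t/n$. Taking $t=\min\{\mathcal C,\,n^{p/(2\beta+p)}\}$ completes the proof. ∎
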